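\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Beta}{\operatorname{Beta}}

\begin{document}
\title{\Large Heavy-traffic delays in a randomly routed polling system with any number of queues and priority levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a single-server polling system with $N\ge2$ queues and Poisson arrivals. Each queue is exhaustive or gated and has any number of non-preemptive priority levels. The server follows a stationary ergodic route that is independent of the input, for instance a Markov chain. Service and switch-over times need only have finite means. We prove that in heavy traffic the steady-state delay is approximated by a product of three independent variables, uniformly in the scale of the switch-over times. The approximation covers all delay levels that tend to infinity. One factor comes from an infinite product of stochastic matrices, and it is a constant in the previously solved case of two exhaustive queues. The limits are gamma mixtures when the service times have finite variance, and Mittag-Leffler mixtures when their tails vary regularly with index in $(-2,-1)$. We also find the limits for large switch-over times, and closed forms for load-proportional random polling with the same discipline at all queues.
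\end{abstract}

\section{Introduction}\label{sec1}
This paper is about the delay in a heavily loaded polling system whose server chooses its route at random. Such systems model shared channels on which the right to transmit passes among the stations by chance. A channel of this kind usually has many stations, and each station may carry traffic of several degrees of urgency.

Mean delays under random and Markovian routing were studied by Kleinrock and Levy \cite{KL} and by Boxma and Weststrate \cite{BW}. Heavy-traffic distributions are known mainly for deterministic routes. For cyclic exhaustive and gated systems, van der Mei \cite{M99} showed that the scaled delay tends to a uniform variable times a gamma variable. Polling tables were treated in \cite{OM}, and branching-type disciplines in \cite{M07}. For Markovian routing, Dorsman, Boxma and van der Mei \cite{DBM} found the limit for two exhaustive queues.

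Priorities within the queues of a cyclic system were analysed by Boon, Adan and Boxma \cite{BAB}. Their heavy-traffic limits under exhaustive service are due to Vis, Bekker and van der Mei \cite{VBM}. Our starting point is the paper of Chu, Liu and Wu \cite{CLW}, whose main theorem (Theorem 3 there) adds two priority levels to the first queue of the model in \cite{DBM}. We know of no heavy-traffic limit of the delay distribution for general Markovian routing among three or more queues. The case of two exhaustive queues is special, because after each visit all the work is in one queue. In general, the division of the work among the queues stays random in the limit.

We allow any number of exhaustive or gated queues, any number of priority levels, and any stationary ergodic route independent of the Poisson input. Service and switch-over times are only assumed to have finite means. Theorem \ref{main} says that, at delay levels tending to infinity, the delay of class $k$ at queue $i$ behaves like
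\[
\hat\Theta_{ik}\,J_i\,V .
\]
Here $\hat\Theta_{ik}$ describes the priority rule, $J_i$ describes the route, and $V$ describes the total work and has an explicit transform. The error tends to zero uniformly in the scale of the switch-over times. Theorem 3 of \cite{CLW} is a special case, and the iterated limit considered in Theorem 5 of \cite{CLW} becomes a joint limit. We also find the limit for large switch-over times at a fixed load. This extends \cite{M99a} and corrects Theorem 4 of \cite{CLW}.

The proof starts from Resing's branching structure \cite{R}, in the workload form of \cite{BIKM}, with the route as a random environment. Random environments were used for cyclic systems by Vatutin \cite{Va}. The idea that the total work varies slowly while its division varies quickly is the averaging principle of Coffman, Puhalskii and Reiman \cite{CPR}. Our main step is the exact identity \eqref{key}, which reduces the transform recursion to a scalar one along almost every route.

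Section \ref{sec2} describes the model, and Section \ref{sec3} constructs the three factors. Section \ref{sec4} gives the steady-state transforms. Heavy traffic is treated in Section \ref{sec5} and large switch-over times in Section \ref{sec6}. Section \ref{sec7} computes examples, and Section \ref{sec8} lists open questions.

\section{Model description}\label{sec2}
One server attends the queues $Q_1,\dots,Q_N$, where $N\ge2$. Each queue is either exhaustive or gated. At a gated queue, a visit serves exactly the customers present when it begins. Queue $Q_i$ has classes $k=1,\dots,K_i$. A smaller index has non-preemptive priority, and each class is served in order of arrival.

Class $(i,k)$ arrives in a Poisson stream of rate $\lambda_{ik}=\rho\hat\lambda_{ik}>0$. Its service times are distributed as $B_{ik}$, with $0<\E B_{ik}<\infty$. All streams and service times are independent. We normalise $\sum_{i,k}\hat\lambda_{ik}\E B_{ik}=1$, so that $\rho\in(0,1)$ is the load. Put $\eps=1-\rho$ and
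\[
\rho_{ik}=\lambda_{ik}\E B_{ik},\qquad \rho_i=\sum_k\rho_{ik},\qquad
\rho_{ik}^-=\sum_{l<k}\rho_{il},\qquad \rho_{ik}^+=\sum_{l\le k}\rho_{il}.
\]
A hat denotes the value at $\rho=1$. Let $\brho=(\rho_1,\dots,\rho_N)$ and $\kappa=\min_i\hat\rho_i$. Note that $1-\hat\rho_i\ge\kappa>0$.

Visit $n$ is made to $Q_{d_n}$ and is followed by a switch-over time $\sigma S_n$, where $\sigma>0$. The server keeps moving when the system is empty. We assume that the \emph{route} $\omega=(d_n,S_n)_{n\in\mathbb Z}$ is stationary, ergodic and independent of the input, with
\[
\pi_i=\PP(d_0=i)>0\quad\text{for all }i,\qquad S_0\ge0,\qquad \E S_0=1 .
\]
In \emph{Markovian routing}, $(d_n)$ is an irreducible Markov chain with transition matrix $(p_{ij})$. Given the chain, the $S_n$ are independent, with laws depending on $(d_n,d_{n+1})$. A polling table with a uniformly chosen starting position is another example. Only $\rho$ and $\sigma$ vary in this paper. The law of $\omega$ is fixed.

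We write $\widetilde X$ for the Laplace--Stieltjes transform (LST) of $X$, and $X^*$ for its size-biased version, defined by $\E f(X^*)=\E[Xf(X)]/\E X$. The variable $U$ is uniform on $[0,1]$, and $\Gamma_a$ is gamma with shape $a$ and scale $1$. When a law is described as a product of named variables, the factors are independent. Workloads are row vectors. Transform arguments, the unit vectors $e_i$ and the all-ones vector $\one$ are columns.

\section{Preliminary}\label{sec3}
\subsection{The route factor}
Let $c_i=1/(1-\rho_i)$ if $Q_i$ is exhaustive, and $c_i=1$ if it is gated. In a fluid system with workload vector $y$, a visit to $Q_i$ lasts $c_iy_i$ and changes $y$ into $yA_i$, where
\[
A_i=I+c_ie_i(\brho-e_i^\top).
\]
This matrix is nonnegative. It differs from $I$ only in row $i$, whose sum is at most $\rho$. The matrix $\hat A_i$ is stochastic. For $m<n$ put $P_{m,n}=\hat A_{d_m}\cdots\hat A_{d_{n-1}}$.

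Call an interval of visits a \emph{round} if it contains a visit to every queue. Let $R_{m,n}$ be the largest number of disjoint rounds in $\{m,\dots,n-1\}$. For some $L$, an interval of length $L$ is a round with positive probability. The ergodic theorem therefore gives, almost surely,
\begin{equation}\label{rounds}
\liminf_{n\to\infty}R_{-n,0}/n>0,\qquad R_{0,n}\to\infty .
\end{equation}

The next lemma is an instance of the classical theory of products of stochastic matrices \cite{Se}. Write $\osc w=\max_jw_j-\min_jw_j$.

\begin{lem}\label{profile}
We have $\osc(P_{m,n}w)\le(1-\kappa)^{R_{m,n}}\osc w$. Almost surely $P_{m,n}\to\one Y_n$ as $m\to-\infty$, where $Y_n$ is a probability vector determined by $(d_m)_{m<n}$, and $Y_{n+1}=Y_n\hat A_{d_n}$. Put
\[
T_n=\hat c_{d_n}Y_{n,d_n},\qquad \tau=\E T_0 .
\]
Then $0<\tau\le1/\kappa$ and
\begin{equation}\label{balY}
\E[Y_{0,i};\,d_0=i]=\tau\hat\rho_i/\hat c_i .
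\end{equation}
\end{lem}

\begin{proof}
The map $w\mapsto\hat A_iw$ replaces $w_i$ by an average in which each $w_j$, $j\ne i$, has weight at least $\kappa$. Read the factors of a round from right to left, and let $j$ be the last queue to make its first appearance. Apply these factors to $e_j$. Coordinate $j$ equals $1$ until $\hat A_j$ is reached, so by then all coordinates are at least $\kappa$. Further averaging preserves this. Thus the product over a round has a column bounded below by $\kappa$, and it contracts $\osc$ by the factor $1-\kappa$. The remaining factors do not increase $\osc$.

As $m$ decreases, the intervals $[\min P_{m,n}w,\max P_{m,n}w]$ are nested. By \eqref{rounds} they shrink to a point. This gives $Y_n$ and the recursion, which reads
\begin{equation}\label{Yrec}
Y_{n+1}=Y_n+T_n(\hat\brho-e_{d_n}^\top).
\end{equation}
Taking expectations proves \eqref{balY}. Clearly $T_0\le1/\kappa$. If $\tau=0$, then $Y_n=Y_0$ and $Y_{0,d_n}=0$ for all $n$. This is impossible, because every queue is visited.
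\end{proof}

The \emph{route factor} $J_i$ is the size-biased version of $Y_{0,i}/\hat\rho_i$ under $\PP(\,\cdot\mid d_0=i)$. It takes values in $(0,1/\hat\rho_i]$. Both $\tau$ and the law of $J_i$ depend only on $\hat\brho$, the disciplines and the law of $(d_n)$.

\subsection{The workload factor}
Let $\phi_{ik}(u)=\lambda_{ik}(1-\widetilde B_{ik}(u))$, and define $\phi_i$ and $\phi_{ik}^\pm$ by the same sums as $\rho_i$ and $\rho_{ik}^\pm$. The ratio $\phi_{ik}(u)/(\rho_{ik}u)$ does not depend on $\rho$, is at most $1$, and tends to $1$ as $u\downarrow0$. Put
\[
\psi(u)=u-\sum_i\phi_i(u)=\eps u+\rho\chi(u),\qquad
\chi(u)=\sum_{i,k}\hat\lambda_{ik}\E\big[e^{-uB_{ik}}-1+uB_{ik}\big].
\]
The function $\psi(u)/u$ is nondecreasing and $\psi(u)/u^2$ is nonincreasing, because $e^{-u}-1+u$ has these two properties. Also $\psi(u)/u\to0$ as $(\eps,u)\to(0,0)$.

By the Pollaczek--Khinchine formula, $\widetilde Z(u)=\eps u/\psi(u)$ is the LST of the workload $Z$ of the $M/G/1$ queue that receives all the input. Let
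\[
g(u)=\int_0^u\frac{a}{\psi(a)}\,da=\frac1\eps\int_0^u\widetilde Z(a)\,da .
\]
Then $0\le g'\le1/\eps$ and $g'$ is completely monotone. Hence $\exp(-\sigma g/\tau)$ is the LST of a variable $G$ with mean $\sigma/(\tau\eps)$. The \emph{workload factor} is $V=G^*$, so that
\begin{equation}\label{V}
\widetilde V(u)=\widetilde Z(u)\exp\Big(-\frac{\sigma}{\tau\eps}\int_0^u\widetilde Z(a)\,da\Big).
\end{equation}
Thus $V$ has the law of an independent sum $Z+G$, as in the work decomposition of \cite{BG}.

\subsection{The priority factor}
If $Q_i$ is exhaustive, let $\Theta_{ik}$ be uniform on $[0,1/(1-\rho_{ik}^-)]$ with probability
\[
q_{ik}=\frac{1-\rho_i}{1-\rho_{ik}^+},
\]
and zero otherwise. This is the factor familiar from \cite{VBM,CLW}. If $Q_i$ is gated, let $\Theta_{ik}$ be uniform on $[\rho_{ik}^+,1+\rho_{ik}^-]$.

For a variable $\Xi\ge0$ write $r_\Xi(s)=\E e^{-sU\Xi}$. Then
\begin{equation}\label{Theta}
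\E e^{-s\Theta_{ik}\Xi}=
\begin{cases}
1-q_{ik}+q_{ik}\,r_\Xi\big(s/(1-\rho_{ik}^-)\big),&Q_i\text{ exhaustive},\\[2mm]
\dfrac{(1+\rho_{ik}^-)\,r_\Xi\big((1+\rho_{ik}^-)s\big)-\rho_{ik}^+\,r_\Xi(\rho_{ik}^+s)}{1-\rho_{ik}},&Q_i\text{ gated}.
\end{cases}
\end{equation}
We shall also use
\begin{equation}\label{res}
r_{\Xi^*}(s)=\frac{1-\widetilde\Xi(s)}{s\,\E\Xi},\qquad
|r_\Xi(s)-r_\Xi(s')|\le|\log(s/s')| .
\end{equation}
The inequality holds for every LST, since $xe^{-x}\le1$.

\section{Analysis}\label{sec4}
\subsection{Joint workload at polling epochs}
Let $X_n$ be the workload vector when visit $n$ begins. It does not depend on the priorities. For $w\in[0,\infty)^N$ put $\Phi(w)=\sum_j\phi_j(w_j)$. Let $F_i(w)$ be $w$ with its $i$th coordinate replaced by $v$, where
\[
v=\Phi(w)\quad(Q_i\text{ gated}),\qquad
v-\phi_i(v)=\sum_{j\ne i}\phi_j(w_j)\quad(Q_i\text{ exhaustive}).
\]
The second equation has a unique root $v\ge0$, because its left side increases strictly from $0$ to $\infty$. The map $F_i$ is monotone and $F_i(w)\le A_iw$. For fixed $\rho$ we have $F_i(w)=A_iw+o(|w|)$ as $w\to0$.

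A gated visit lasts $X_{n,i}$, and an exhaustive visit is a busy period started by the work $X_{n,i}$. The usual busy-period transform gives, as in \cite{R,BIKM},
\begin{equation}\label{step}
\E[e^{-X_{n+1}w}\mid\omega,X_n]=\exp\big(-\sigma S_n\Phi(w)-X_nF_{d_n}(w)\big).
\end{equation}
Set $w^0=w$ and $w^{n+1}=F_{d_{-n-1}}(w^n)$, and define
\[
H(w)=\sum_{n\ge0}S_{-n-1}\Phi(w^n),\qquad
x_0=\sum_{n\ge0}S_{-n-1}\,\brho A_{d_{-n}}\cdots A_{d_{-1}} .
\]
Neither quantity depends on $\sigma$.

\begin{lem}\label{steady}
For almost every route and all $\rho<1$, the vector $x_0$ is finite, $H(w)\le x_0w$, and $H(uw)/u\to x_0w$ as $u\downarrow0$. If the system starts from a fixed state at visit $-m$ and $m\to\infty$, the conditional law of $X_0$ converges to the law with
\begin{equation}\label{XLST}
\E[e^{-X_0w}\mid\omega]=e^{-\sigma H(w)} .
\end{equation}
Moreover,
\begin{equation}\label{balx}
\E[x_{0,i};\,d_0=i]=\rho_i/(c_i\eps).
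\end{equation}
\end{lem}

\begin{proof}
Each $A_i$ replaces one coordinate of a nonnegative column by at most $\rho$ times the largest coordinate. Hence
\begin{equation}\label{decay}
w^n\le A_{d_{-n}}\cdots A_{d_{-1}}w\le\rho^{R_{-n,0}}(\max_jw_j)\one .
\end{equation}
Since $S_{-n}/n\to0$, the first three claims follow from \eqref{rounds} and dominated convergence. Iterating \eqref{step} gives \eqref{XLST}.

Let $x_n$ be the shift of $x_0$ by $n$ visits, and put $\zeta_n=c_{d_n}x_{n,d_n}$. Then
\begin{equation}\label{xrec}
x_{n+1}=x_nA_{d_n}+S_n\brho=x_n+(\zeta_n+S_n)\brho-\zeta_ne_{d_n}^\top .
\end{equation}
By stationarity, $x_m/m\to0$ in probability. Average \eqref{xrec} over $0\le n<m$ and use the ergodic theorem, which for nonnegative variables also holds when the mean is infinite. The sum of the coordinates gives $\E\zeta_0=\rho/\eps$. Coordinate $i$ then gives $\E[\zeta_0;d_0=i]=\rho_i(\E\zeta_0+1)=\rho_i/\eps$.
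\end{proof}

The laws \eqref{XLST} and their shifts are consistent with \eqref{step}, so they define a stationary regime. We work in this regime from now on. In particular, $\E[X_0\mid\omega]=\sigma x_0$.

\subsection{Waiting time}
The steady-state waiting time $W_{ik}$ has the usual customer-average law. That is, $\PP(W_{ik}\le t)$ is the mean number of class-$(i,k)$ customers served in visit $0$ after waiting at most $t$, divided by the mean number of that class served in visit $0$.

Condition on $d_0=i$. Let $D_i$ be the time to the beginning of visit $0$ from the end of the previous visit to $Q_i$ if $Q_i$ is exhaustive, and from the beginning of that visit if $Q_i$ is gated. The length of this period is determined by the route, the state at its start and the input to the other queues. It is therefore independent of the input to $Q_i$ from its start onwards. Since $X_{0,i}$ is the work that arrives at $Q_i$ in this period, Lemma \ref{steady} gives
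\begin{equation}\label{D}
\widetilde D_i(\phi_i(u))=\E[e^{-\sigma H(ue_i)}\mid d_0=i],\qquad
\E D_i=\frac{\sigma}{\pi_ic_i\eps}.
\end{equation}

Suppose $Q_i$ is exhaustive. The period $D_i$ and visit $0$ form one vacation and the following, possibly empty, busy period of an $M/G/1$ priority queue. By the renewal--reward theorem, the ratio defining $W_{ik}$ is the same as in the queue with independent multiple vacations distributed as $D_i$. For that queue Kella and Yechiali \cite{KY} proved that
\begin{equation}\label{Wexh}
\widetilde W_{ik}(s)=\frac{(1-\rho_i)\big(1-\widetilde D_i(z)\big)/\E D_i+\sum_{l>k}\phi_{il}(z)}{z-\phi_{ik}^+(z)},
\end{equation}
where $z>0$ solves $z=s+\phi_{ik}^-(z)$. This formula was applied to polling systems in \cite{BAB,CLW}.

Suppose $Q_i$ is gated, and consider a class-$k$ arrival at time $y$ of a period of length $x$. It waits for the time $x-y$, for the higher-priority work arriving in $[0,x]$, and for the class-$k$ work arriving in $[0,y)$. The LST of its wait is $\exp(-s(x-y)-x\phi_{ik}^-(s)-y\phi_{ik}(s))$. Integration over $y$ and $x$ gives
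\begin{equation}\label{Wgat}
\widetilde W_{ik}(s)=\frac{\widetilde D_i(z_1)-\widetilde D_i(z_2)}{(z_2-z_1)\,\E D_i},\qquad
z_1=\phi_{ik}^+(s),\quad z_2=s+\phi_{ik}^-(s).
\end{equation}

\begin{lem}\label{wait}
As $s\downarrow0$, we have $\widetilde W_{ik}(s)-\E e^{-s\Theta_{ik}D_i^*}\to0$, uniformly in $\rho$ and $\sigma$.
\end{lem}

\begin{proof}
Write $r=r_{D_i^*}$. All error terms below are uniform. In \eqref{Wexh} we have $z\le s/\kappa$, so $z=(1+o(1))s/(1-\rho_{ik}^-)$ and
\[
\widetilde W_{ik}(s)=\frac{(1-\rho_i)r(z)+\rho_i-\rho_{ik}^++o(1)}{1-\rho_{ik}^++o(1)} .
\]
The right side of \eqref{Wgat} equals $(z_2r(z_2)-z_1r(z_1))/(z_2-z_1)$, where $z_1=(1+o(1))\rho_{ik}^+s$ and $z_2=(1+o(1))(1+\rho_{ik}^-)s$. Both $1-\rho_{ik}^+$ and $1-\rho_{ik}$ are at least $\kappa$. Now compare with \eqref{Theta}, using the inequality in \eqref{res}.
\end{proof}

\section{Heavy traffic asymptotics}\label{sec5}
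We first show that $H$ is asymptotically described by the scalar function $g$. The following form of Abel's lemma lets us use the ergodic theorem with weights that depend on the route.

\begin{lem}\label{abel}
Let $f_n\ge0$ and $n^{-1}\sum_{j<n}f_j\to\bar f<\infty$. Then $\sum_nf_nM_n/\sum_nM_n\to\bar f$ along any family of positive, nonincreasing, summable sequences $(M_n)$ for which $M_0/\sum_nM_n\to0$.
\end{lem}

\begin{proof}
For $\gamma>0$ choose $C$ such that $|\sum_{j\le n}(f_j-\bar f)|\le\gamma(n+1)+C$ for all $n$. Multiply by $M_n-M_{n+1}\ge0$ and sum over $n$. This gives $|\sum_n(f_n-\bar f)M_n|\le\gamma\sum_nM_n+CM_0$.
\end{proof}

\begin{pro}\label{diag}
For almost every route, $H(u\one)/g(u)\to1/\tau$ as $(\eps,u)\to(0,0)$.
\end{pro}

\begin{proof}
Put $\Psi(w)=\hat\brho w-\Phi(w)$. This function is nonnegative and nondecreasing in each coordinate, and $\Psi(a\one)=\psi(a)$. Let $\bar w=w$ if $Q_i$ is gated and $\bar w=F_i(w)$ if it is exhaustive. In both cases the new coordinate of $F_i(w)$ equals $\Phi(\bar w)$. Rearranging this equation gives
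\begin{equation}\label{pert}
F_i(w)=\hat A_iw-\hat c_i\Psi(\bar w)e_i .
\end{equation}
Start from $w^0=u\one$, and let $\bar w^n$ correspond to the step from $w^n$ to $w^{n+1}$. Let $M_n$ and $m_n$ be the largest and smallest coordinates of $w^n$. The sequence $M_n$ is nonincreasing, and $\Sigma=\sum_nM_n$ is finite by \eqref{decay}. Put $\delta=\psi(u)/(\kappa u)$. Since $\delta\to0$, we may assume that $\delta\le\kappa/4$. Both $\Psi(w^n)$ and the correction $\hat c_i\Psi(\bar w^n)$ in \eqref{pert} are at most $\psi(M_n)/\kappa\le\delta M_n$.

\emph{Step 1: the coordinates are comparable.}
We claim that $\Phi(w^n)\le m_n$ for all $n$. This is clear for $n=0$. Suppose $\Phi(w)\le\min_jw_j$, and let $v$ be the new coordinate of $F_i(w)$. Then $v\le w_i$. In the gated case this is immediate, and in the exhaustive case it follows from $w_i-\phi_i(w_i)\ge\sum_{j\ne i}\phi_j(w_j)$. Thus $F_i(w)\le\bar w\le w$, and
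\[
\Phi(F_i(w))\le\Phi(\bar w)=v\le\Phi(w)\le\min_jw_j .
\]
This proves the claim. It follows that $m_n\ge\hat\brho w^n-\Psi(w^n)\ge(\kappa-\delta)M_n$, and so
\[
\ell_n:=m_n-\delta M_n\ge\kappa M_n/2 .
\]
The number $\Phi(w^n)$ and all coordinates of $w^n$ and $w^{n+1}$ lie in $[\ell_n,M_n]$. In particular $M_n>0$ and $m_n\ge u(1-n\delta)$. Hence $u/\Sigma\to0$.

\emph{Step 2: the coordinates agree on average.}
Let $f_n$ be either $S_{-n-1}$ or $T_{-n-1}$. The ergodic theorem and Lemma \ref{abel} give
\begin{equation}\label{avg}
\Sigma^{-1}\sum_nf_nM_n\to\E f_0 .
\end{equation}
Fix $L$ and put $\beta_{n,L}=(1-\kappa)^{R_{-n,L-n}}$. For $n\ge L$, \eqref{pert} shows that $P_{-n,L-n}w^{n-L}-w^n$ has all its coordinates in $[0,L\delta M_{n-L}]$. By Lemma \ref{profile},
\[
M_n-\ell_n\le\big(\beta_{n,L}+(L+1)\delta\big)M_{n-L},\qquad n\ge L.
\]
Apply Lemma \ref{abel}, with weights $M_{n-L}$, to the stationary sequences $f_n\beta_{n,L}$ and $f_n$. The terms with $n<L$ are $O(u)=o(\Sigma)$. Therefore
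\[
\limsup\ \Sigma^{-1}\sum_nf_n(M_n-\ell_n)\le\E[f_0\beta_{0,L}] .
\]
The right side tends to $0$ as $L\to\infty$, by \eqref{rounds} and dominated convergence. Hence
\begin{equation}\label{collapse}
\sum_nf_n(M_n-\ell_n)=o(\Sigma).
\end{equation}
The ergodic theorem was used for countably many sequences, none of which depends on $(\eps,u)$. So one null set suffices. Taking $f_n=S_{-n-1}$ in \eqref{avg} and \eqref{collapse}, we obtain $H(u\one)/\Sigma\to1$.

\emph{Step 3: a scalar recursion.}
Put $a_n=Y_{-n}w^n$, so that $a_0=u$ and $a_n\to0$. Multiply \eqref{pert} on the left by $Y_{-n-1}$ and use $Y_{-n-1}\hat A_{d_{-n-1}}=Y_{-n}$. This gives the exact identity
\begin{equation}\label{key}
a_n-a_{n+1}=T_{-n-1}\Psi(\bar w^n).
\end{equation}
By the mean value theorem, there is $\xi_n\in[\ell_n,M_n]$ such that
\[
g(a_n)-g(a_{n+1})=T_{-n-1}\,\frac{\xi_n\Psi(\bar w^n)}{\psi(\xi_n)} .
\]
Both $\Psi(\bar w^n)$ and $\psi(\xi_n)$ lie in $[\psi(\ell_n),\psi(M_n)]$, and $\psi(M_n)/\psi(\ell_n)\le(M_n/\ell_n)^2$. So the fraction lies in $[\ell_n^3/M_n^2,\,M_n^3/\ell_n^2]$. By Step 1 it differs from $M_n$ by at most $8\kappa^{-2}(M_n-\ell_n)$. Sum over $n$, and use \eqref{avg} and \eqref{collapse} with $f_n=T_{-n-1}$. We obtain $g(u)/\Sigma\to\tau$, which completes the proof.
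\end{proof}

Next we pass to arbitrary directions and to convergence in mean.

\begin{pro}\label{direction}
For $\theta\in[0,\infty)^N$ put
\[
\mathcal E(\theta)=\frac{\eps}{u}\,\Big|H(u\theta)-\frac{g(uY_0\theta)}{\tau}\Big| .
\]
As $(\eps,u)\to(0,0)$, almost surely $\mathcal E(\theta)\to0$ for all $\theta$. Moreover $\E[\mathcal E(e_i);\,d_0=i]\to0$ for each $i$.
\end{pro}

\begin{proof}
Fix the route and $\gamma>0$, and let $y=Y_0\theta$. Choose $m$ such that all coordinates of $P_{-m,0}\theta$ are within $\gamma/2$ of $y$. If $w^0=u\theta$, then \eqref{pert} gives $w^m/u\to P_{-m,0}\theta$. So eventually
\[
u(y-\gamma)^+\one\le w^m\le u(y+\gamma)\one .
\]
We have $H(u\theta)=O(u)+H_{-m}(w^m)$, where $H_{-m}$ is the function $H$ for the route shifted by $-m$. This function is monotone and satisfies Proposition \ref{diag}. Since $0\le g'\le1/\eps$, we get $\limsup\mathcal E(\theta)\le\gamma/\tau$. This proves the first claim.

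The limit is joint, so we may let $u\downarrow0$ first. By Lemma \ref{steady} and $g'(0+)=1/\eps$, this shows that $\eps x_0\to Y_0/\tau$ almost surely. By \eqref{balx} and \eqref{balY},
\[
\E[\eps x_{0,i};\,d_0=i]=\rho_i/c_i\ \longrightarrow\ \hat\rho_i/\hat c_i=\E[Y_{0,i}/\tau;\,d_0=i].
\]
Scheff\'e's lemma now shows that $\eps x_{0,i}$ converges in $L^1$ on $\{d_0=i\}$. Since $\mathcal E(e_i)\le\eps x_{0,i}+1/\tau$, the variables $\mathcal E(e_i)$ are uniformly integrable on that event along any sequence $(\eps,u)\to(0,0)$. The second claim follows.
\end{proof}

We can now prove the main theorem. The law of $V$ depends on $\rho$ and $\sigma$ through \eqref{V}, while the laws of $\hat\Theta_{ik}$ and $J_i$ are fixed.

\begin{thm}\label{main}
Under the assumptions of Section \ref{sec2}, let $t_\rho\to\infty$ as $\rho\uparrow1$, however slowly. Then, for every class $(i,k)$,
\begin{equation}\label{mainlim}
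\lim_{\rho\uparrow1}\ \sup_{\sigma>0}\ \sup_{t\ge t_\rho}\
\big|\PP(W_{ik}>t)-\PP(\hat\Theta_{ik}J_iV>t)\big|=0 .
\end{equation}
If $Q_i$ is gated or $k=K_i$, the inner supremum may be taken over all $t\ge0$.
\end{thm}

\begin{proof}
By \eqref{res} and \eqref{D},
\[
r_{D_i^*}(\phi_i(u))=\frac{c_iu}{\phi_i(u)}\cdot\frac{\eps}{\sigma u}\,
\E\big[1-e^{-\sigma H(ue_i)};\,d_0=i\big].
\]
Take $G$ independent of the route. Given $d_0=i$, the variable $GY_{0,i}/\hat\rho_i$ has mean $\sigma/(\pi_i\hat c_i\eps)$ by \eqref{balY}, and its size-biased version is $J_iV$. Hence
\[
r_{J_iV}(\hat\rho_iu)=\frac{\hat c_i}{\hat\rho_i}\cdot\frac{\eps}{\sigma u}\,
\E\big[1-e^{-\sigma g(uY_{0,i})/\tau};\,d_0=i\big].
\]
For $a,a'\ge0$ we have $|e^{-\sigma a}-e^{-\sigma a'}|\le\sigma|a-a'|$. So the second factors in these two displays differ by at most $\E[\mathcal E(e_i);d_0=i]$, whatever the value of $\sigma$. Also $c_i\to\hat c_i$ and $\phi_i(u)/(\hat\rho_iu)\to1$ as $(\eps,u)\to(0,0)$. Proposition \ref{direction} and \eqref{res} give
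\[
\sup_{\sigma>0}|r_{D_i^*}(s)-r_{J_iV}(s)|\to0\qquad\text{as }(\eps,s)\to(0,0).
\]
By \eqref{res}, replacing $\Theta_{ik}$ by $\hat\Theta_{ik}$ changes \eqref{Theta} by $O(\eps)$, uniformly in $s$ and $\Xi$. Lemma \ref{wait} and \eqref{Theta} therefore yield
\begin{equation}\label{LSTlim}
\sup_{\sigma>0}\big|\widetilde W_{ik}(s)-\E e^{-s\hat\Theta_{ik}J_iV}\big|\to0\qquad\text{as }(\eps,s)\to(0,0).
\end{equation}

Suppose \eqref{mainlim} fails. Then the difference stays away from zero along some sequence of triples $(\rho,\sigma,t)$ with $\rho\to1$ and $t\to\infty$. Along a subsequence, $W_{ik}/t$ and $V/t$ converge in law on the compact space $[0,\infty]$, say to $W_\infty$ and $V_\infty$. Conditioning on $\hat\Theta_{ik}J_i$ shows that $\hat\Theta_{ik}J_iV/t$ converges in law to $\hat\Theta_{ik}J_iV_\infty$, with the convention $0\cdot\infty=0$. By \eqref{LSTlim} at $s/t$, this limit and $W_\infty$ have the same LST for all $s>0$, and hence the same law. That law has no atom at $1$, because $\hat\Theta_{ik}$ has no atom in $(0,\infty)$. So the two probabilities in \eqref{mainlim} have the same limit along the subsequence. This is a contradiction.

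If $Q_i$ is gated or $k=K_i$, then $\hat\Theta_{ik}J_i>0$ almost surely. Since $\widetilde Z(1)\to0$, we have $Z\to\infty$ in probability. Choose $t_\rho\to\infty$ so slowly that $\PP(\hat\Theta_{ik}J_iZ\le t_\rho)\to0$. As $V$ is stochastically larger than $Z$, \eqref{mainlim} shows that both distribution functions tend to zero on $[0,t_\rho]$, uniformly in $\sigma$.
\end{proof}

Let $h=h(\rho)\to0$, and let $\sigma$ depend on $\rho$ in any way. Theorem \ref{main} shows that
\begin{equation}\label{transfer}
hV\overset d\to V_\infty\quad\text{implies}\quad hW_{ik}\overset d\to\hat\Theta_{ik}J_iV_\infty .
\end{equation}
Scaling limits can therefore be read from \eqref{V}. Put $b=\frac12\sum_{i,k}\hat\lambda_{ik}\E B_{ik}^2\in(0,\infty]$, so that $\chi(u)/u^2\uparrow b$ as $u\downarrow0$.

\begin{cor}\label{gamma}
Suppose $b<\infty$ and $\sigma$ is fixed, and put $\alpha=\sigma/(\tau b)$. As $\rho\uparrow1$,
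\[
(1-\rho)W_{ik}\overset d\to b\,\hat\Theta_{ik}J_i\Gamma_{\alpha+1}.
\]
Equivalently, $\widetilde W_{ik}((1-\rho)s)\to\E(1+bs\hat\Theta_{ik}J_i)^{-\alpha-1}$. At polling epochs, $(1-\rho)X_0\overset d\to b\,\Gamma_\alpha Y_0$.
\end{cor}

\begin{proof}
We have $\widetilde Z(\eps s)\to1/(1+bs)$, and so $g(\eps s)\to b^{-1}\log(1+bs)$. Hence $\widetilde V(\eps s)\to(1+bs)^{-\alpha-1}$, and \eqref{transfer} applies. The last claim follows from \eqref{XLST} and Proposition \ref{direction} with $u=\eps$.
\end{proof}

\begin{cor}\label{heavy}
Suppose $b=\infty$ and $\chi$ is regularly varying at $0$ with index $\nu\in(1,2]$. For $\rho>1/2$ let $h>0$ solve $\rho\chi(h)=\eps h$. If $\sigma h/\eps\to\eta\in[0,\infty)$ as $\rho\uparrow1$, then $hW_{ik}\overset d\to\hat\Theta_{ik}J_iV_\infty$, where
\[
\widetilde V_\infty(s)=\frac1{1+s^{\nu-1}}\exp\Big(-\frac\eta\tau\int_0^s\frac{da}{1+a^{\nu-1}}\Big).
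\]
For fixed $\sigma$ we have $\eta=0$, and $V_\infty$ has the Mittag-Leffler law with LST $1/(1+s^{\nu-1})$.
\end{cor}

\begin{proof}
The function $\chi(h)/h$ increases strictly and continuously from $0$ to $1$. So $h$ exists, is unique and tends to $0$. Also
\[
\widetilde Z(hs)=\Big(1+\frac{\chi(hs)}{s\chi(h)}\Big)^{-1}\to\frac1{1+s^{\nu-1}} .
\]
Now use \eqref{V} and \eqref{transfer}. Finally, $h/\eps=h^2/(\rho\chi(h))\to1/b=0$.
\end{proof}

For $1<\nu<2$, the hypothesis on $\chi$ holds when $\sum_{i,k}\hat\lambda_{ik}\PP(B_{ik}>x)$ is regularly varying with index $-\nu$ \cite[Theorem 8.1.6]{BGT}. The corresponding limit for a single queue can be found in Boxma and Cohen \cite{BC}.

\section{Asymptotics with large switch-over times}\label{sec6}
\subsection{Asymptotics at a fixed load}
Let $J_i^\rho$ be the size-biased version of $x_{0,i}/\rho_i$ under $\PP(\,\cdot\mid d_0=i)$. It is well defined by \eqref{balx}.

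\begin{thm}\label{fixed}
Under the assumptions of Section \ref{sec2}, if $\rho<1$ is fixed and $\sigma\to\infty$, then
\[
W_{ik}/\sigma\overset d\to\Theta_{ik}J_i^\rho .
\]
\end{thm}

\begin{proof}
By Lemma \ref{steady}, $\sigma H(ue_i/\sigma)\to ux_{0,i}$ almost surely. Also $\sigma\phi_i(u/\sigma)\to\rho_iu$. So \eqref{D} shows that $D_i/\sigma$ converges in law to $x_{0,i}/\rho_i$ given $d_0=i$. These variables have the same mean, by \eqref{D} and \eqref{balx}. Hence $D_i^*/\sigma\overset d\to J_i^\rho$. Now apply Lemma \ref{wait} at $s/\sigma$.
\end{proof}

\begin{rmk}
For two exhaustive queues with Markovian routing and deterministic switch-over times, Theorem 4 of \cite{CLW} states limits with bounded support. Its proof treats certain geometric sums of switch-over times as constants, which is valid when $p_{11}=p_{22}=0$. Suppose instead that $p_{22}>0$ and that a move from $Q_2$ to itself takes a fixed positive multiple of $\sigma$. By \eqref{xrec}, $x_{0,1}/\rho_1$ is at least the sum of the $S_n$ since the last visit to $Q_1$. So $J_1^\rho$ is unbounded, and so is the limiting delay.
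\end{rmk}

\subsection{Asymptotics under heavy traffic}
\begin{thm}\label{joint}
Suppose in addition that $b<\infty$. If $\rho\uparrow1$ and $\sigma\to\infty$, at any relative speed, then
\[
(1-\rho)W_{ik}/\sigma\overset d\to\hat\Theta_{ik}J_i/\tau .
\]
\end{thm}

\begin{proof}
Take $h=\eps/\sigma$. Since $\chi(u)\le bu^2$, we have $\widetilde Z(hs)\ge1/(1+bs/\sigma)\to1$. So $\widetilde V(hs)\to e^{-s/\tau}$ by \eqref{V}, and \eqref{transfer} applies.
\end{proof}

\section{Examples}\label{sec7}
\subsection{Markovian routing}
First take two exhaustive queues. Given $d_0=i$, the variable $Y_{0,i}$ is $0$ if $d_{-1}=i$ and $1$ otherwise. Hence $J_i=1/\hat\rho_i$, and \eqref{balY} gives $\tau=\pi_1p_{12}/(\hat\rho_1\hat\rho_2)$. With $\E S^{tot}=\sigma/(\pi_1p_{12})$, the limit in Corollary \ref{gamma} is
\[
\frac{b}{\hat\rho_i}\,\hat\Theta_{ik}\Gamma_{\alpha+1},\qquad \alpha=\frac{\hat\rho_1\hat\rho_2\,\E S^{tot}}{b}.
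\]
For $K_1=2$ and $K_2=1$ this is Theorem 3 of \cite{CLW}.

For any $N$ and any choice of disciplines, finite linear systems determine $\tau$ and the moments of $J_i$. The moments determine the law, since $J_i$ is bounded. Below, $\otimes n$ denotes the Kronecker power.

\begin{pro}
Under Markovian routing, for each $n\ge1$ the row vectors $y^j=\E[Y_0^{\otimes n};d_0=j]$ are the unique solution of
\[
y^j=\sum_ip_{ij}\,y^i\hat A_i^{\otimes n},\qquad y^j\one=\pi_j,\qquad j=1,\dots,N.
\]
The case $n=1$ gives $\tau$ by \eqref{balY}, and $\E J_i^{n-1}=\hat c_i\,y^ie_i^{\otimes n}/(\tau\hat\rho_i^{\,n})$.
\end{pro}

\begin{proof}
The equations hold because $Y_1=Y_0\hat A_{d_0}$, and $d_1$ is independent of $Y_0$ given $d_0$. By iteration, any solution satisfies
\[
y^j=\E\big[\pi_{d_{-m}}^{-1}\,y^{d_{-m}}P_{-m,0}^{\otimes n};\,d_0=j\big].
\]
By Lemma \ref{profile}, the right side tends to $\E[Y_0^{\otimes n};d_0=j]$ as $m\to\infty$. The moment formula follows from the definition of $J_i$ and \eqref{balY}.
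\end{proof}

The next result shows that the uniform-times-gamma form of \cite{DBM,CLW} does not extend to general Markovian routes.

\begin{pro}\label{rigid}
Assume Markovian routing, exhaustive service at all queues, and $b<\infty$.
\begin{enumerate}
\item If each $i$ has only one $j\ne i$ with $p_{ij}>0$, then every $J_i$ is constant.
\item If $p_{ij}>0$ and $p_{il}>0$ for distinct $i,j,l$, then $J_j$ is not constant. In this case there is at most one $\sigma$ for which the limit of $(1-\rho)W_{jK_j}$ has the law of $U$ times an independent gamma variable.
\end{enumerate}
\end{pro}

\begin{proof}
In the first case the route is cyclic apart from repeated visits. Since $\hat A_i^2=\hat A_i$, the vector $Y_0$ is deterministic on $\{d_0=i,\ d_{-1}\ne i\}$. On $\{d_{-1}=i\}$ we have $Y_{0,i}=0$. So $J_i$ is constant.

For the second case, we first note that $Y_n$ vanishes only in coordinate $d_{n-1}$. Indeed, since $\tau>0$, there is a last $m<n$ with $T_m>0$. By \eqref{Yrec}, $Y_n=Y_{m+1}$ has only one zero coordinate, and $Y_{n,d_{n-1}}=0$.

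Suppose $J_j$ is constant. Then there is $a>0$ such that, almost surely, $Y_{n,j}=a$ whenever $d_n=j\ne d_{n-1}$. Since $p_{ij}>0$ and $Y_0$ is independent of $d_0$ given $d_{-1}$, we have $Y_{0,j}=a$ on $\{d_{-1}=i\}$. On $\{d_{-1}=i,\ d_0=l\}$ we have $T_0>0$, so $Y_{1,j}>a$. This coordinate cannot decrease before the next visit to $Q_j$, which is a contradiction.

Finally, suppose the limit has the law of $cU\Gamma_\beta$. Comparing moments in Corollary \ref{gamma} gives a constant $c'$ such that
\[
\frac{\E J_j^{n+1}}{\E J_j^n}=c'\,\frac{\beta+n}{\alpha+1+n},\qquad n=0,1,2,\dots
\]
The left side does not depend on $\sigma$, and it is not constant in $n$ because $J_j$ is not constant. It therefore determines the pole $-\alpha-1$ of the rational function on the right, and hence $\sigma$.
\end{proof}

\subsection{Random polling in proportion to the loads}
Here the route factor has a closed form for every $N$. The example includes symmetric random polling \cite{KL}. The gated case is an instance of the Dirichlet limits of stochastic matrix products characterised by McKinlay \cite{Mc}. We give a direct proof.

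\begin{pro}\label{beta}
Suppose the $d_n$ are independent with $\PP(d_n=i)=\hat\rho_i$.
\begin{enumerate}
\item If all queues are gated, then $\tau=1/N$ and $\hat\rho_iJ_i$ has the $\Beta(2,N-1)$ law.
\item If all queues are exhaustive, then $\tau=1/(N-1)$ and $\hat\rho_iJ_i$ has the $\Beta(2,N-2)$ law, read as the constant $1$ when $N=2$.
\end{enumerate}
\end{pro}

\begin{proof}
The vector $Y_0$ is independent of $d_0$. Since $yP_{-m,0}\to Y_0$ for every probability vector $y$, any invariant law of $y\mapsto y\hat A_{d_0}$ on the unit simplex is the law of $Y_0$. We use the following fact. In a simplex, replace vertex $l$ by a fixed point with positive barycentric coordinates $(a_j)$. As $l$ varies, the resulting simplices tile the original one and have relative volumes $a_l$.

In the gated case, $\hat A_i$ maps the unit simplex affinely onto the piece in which vertex $i$ is replaced by $\hat\brho$. This piece has relative volume $\hat\rho_i$ and is chosen with probability $\hat\rho_i$. So the uniform law is invariant, and $Y_{0,i}$ is $\Beta(1,N-1)$.

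In the exhaustive case, let $\mu_l$ be the uniform law on the face $\Delta_l=\{y_l=0\}$. The map $\hat A_i$ fixes $\Delta_i$ pointwise. For $l\ne i$, it maps $\Delta_l$ affinely onto the piece of $\Delta_i$ in which vertex $l$ is replaced by row $i$ of $\hat A_i$. This piece has relative volume $\hat\rho_l/(1-\hat\rho_i)$. Hence $\hat A_i$ sends $\mu=\sum_l\hat\rho_l\mu_l$ to $\mu_i$, and $\mu$ is invariant. So $Y_{0,i}$ is zero with probability $\hat\rho_i$ and otherwise $\Beta(1,N-2)$, which again means $1$ when $N=2$.

In both cases, size-biasing gives $J_i$ and \eqref{balY} gives $\tau$.
\end{proof}

For instance, take exhaustive queues with one class each, $b<\infty$ and $\sigma$ fixed. The product of $U$ and a $\Beta(2,N-2)$ variable is $\Beta(1,N-1)$. Therefore
\[
(1-\rho)W_{i1}\overset d\to\frac{b}{\hat\rho_i}\,\Beta(1,N-1)\;\Gamma_{1+(N-1)\sigma/b}.
\]
The uniform factor of the two-queue model is the case $N=2$ of this beta factor. The exceptional value in Proposition \ref{rigid} does occur here: it is $\sigma=b$, because $\Beta(2,N-2)\,\Gamma_N$ has the law of $\Gamma_2$.

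\section{Conclusions}\label{sec8}
For Poisson arrivals, exhaustive or gated service and an independent stationary ergodic route, the heavy-traffic delay splits into a priority factor, a route factor and a workload factor. The order of the visits enters only through $\tau$ and the laws of the $J_i$. The switch-over times enter only through their mean. Three questions are left open.
\begin{enumerate}
\item \emph{Rates and moments.} Theorem \ref{main} gives no rate of convergence and does not imply convergence of moments.
\item \emph{Renewal arrivals.} Equation \eqref{step} needs Poisson input, so another argument would be required.
\item \emph{State-dependent routes.} If the server reacts to the queue lengths, the route is no longer an independent environment and our proof does not apply.
\end{enumerate}

\begin{thebibliography}{99}\small
\bibitem{BGT} N.H. Bingham, C.M. Goldie, J.L. Teugels, \emph{Regular Variation}, Cambridge University Press, 1987.
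\bibitem{BAB} M.A.A. Boon, I.J.B.F. Adan, O.J. Boxma, A polling model with multiple priority levels, \emph{Perform. Eval.} 67 (2010) 468--484.
\bibitem{BC} O.J. Boxma, J.W. Cohen, Heavy-traffic analysis for the GI/G/1 queue with heavy-tailed distributions, \emph{Queueing Syst.} 33 (1999) 177--204.
\bibitem{BG} O.J. Boxma, W.P. Groenendijk, Pseudo-conservation laws in cyclic-service systems, \emph{J. Appl. Probab.} 24 (1987) 949--964.
\bibitem{BIKM} O.J. Boxma, J. Ivanovs, K.M. Kosi\'nski, M. Mandjes, L\'evy-driven polling systems and continuous-state branching processes, arXiv:1006.0384.
\bibitem{BW} O.J. Boxma, J.A. Weststrate, Waiting times in polling systems with Markovian server routing, in \emph{Messung, Modellierung und Bewertung von Rechensystemen und Netzen}, Springer, 1989, 89--104.
\bibitem{CLW} Y. Chu, Z. Liu, J. Wu, A two-queue Markovian polling system with two priority levels in the first queue, arXiv:1411.0234.
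\bibitem{CPR} E.G. Coffman, A.A. Puhalskii, M.I. Reiman, Polling systems in heavy traffic: a Bessel process limit, \emph{Math. Oper. Res.} 23 (1998) 257--304.
\bibitem{DBM} J.L. Dorsman, O.J. Boxma, R.D. van der Mei, On two-queue Markovian polling systems with exhaustive service, \emph{Queueing Syst.} 78 (2014) 287--311.
\bibitem{KY} O. Kella, U. Yechiali, Priorities in M/G/1 queue with server vacations, \emph{Naval Res. Logist.} 35 (1988) 23--34.
\bibitem{KL} L. Kleinrock, H. Levy, The analysis of random polling systems, \emph{Oper. Res.} 36 (1988) 716--732.
\bibitem{Mc} S. McKinlay, A characterisation of transient random walks on stochastic matrices with Dirichlet distributed limits, arXiv:1212.4975.
\bibitem{M99} R.D. van der Mei, Distribution of the delay in polling systems in heavy traffic, \emph{Perform. Eval.} 38 (1999) 133--148.
\bibitem{M99a} R.D. van der Mei, Delay in polling systems with large switch-over times, \emph{J. Appl. Probab.} 36 (1999) 232--243.
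\bibitem{M07} R.D. van der Mei, Towards a unifying theory on branching-type polling systems in heavy traffic, \emph{Queueing Syst.} 57 (2007) 29--46.
\bibitem{OM} T.L. Olsen, R.D. van der Mei, Polling systems with periodic server routeing in heavy traffic: distribution of the delay, \emph{J. Appl. Probab.} 40 (2003) 305--326.
\bibitem{R} J.A.C. Resing, Polling systems and multitype branching processes, \emph{Queueing Syst.} 13 (1993) 409--426.
\bibitem{Se} E. Seneta, \emph{Non-negative Matrices and Markov Chains}, 2nd ed., Springer, 1981.
\bibitem{Va} V. Vatutin, Multitype branching processes with immigration in random environment and polling systems, arXiv:1004.4973.
\bibitem{VBM} P. Vis, R. Bekker, R.D. van der Mei, Heavy-traffic limits for polling models with exhaustive service and non-FCFS service order policies, \emph{Adv. Appl. Probab.} 47 (2015) 989--1014.
\end{thebibliography}
\end{document}
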